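# A Short Convergence Proof for Federated Learning with Self-Regulating Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the FedSRC paper bounds the error of federated averaging when a model-dependent rule selects among good and bad clients. We give a proof of about one page. It follows a single random participant, applies the ordinary one-step inequality for stochastic gradient descent, and makes one comparison with the expected loss of a participant. The resulting bound is smaller than the original and has no variance term. The original proof uses two conditions that its statement omits, and we show that the printed inequality can fail when either is dropped. Our theorem needs neither condition, and it implies the printed inequality whenever they hold.

## 1 Introduction

**Motivation.** In FedSRC (Anonymous, n.d.), a client withdraws from a training round when the global model has a large loss on its data. Participation therefore depends on the model being trained. Theorem 1 of that paper handles such selection rules for smooth, strongly convex losses. It bounds the error by a term of order $1/t$ plus a selection bias.

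**Limitations of existing approaches.** The only earlier proof we know adapts the argument of Cho et al. (2022). It follows the average of the local models, although each gradient is evaluated at an individual local model. Moving between these points takes four lemmas and seven auxiliary terms. The proof also uses two unstated conditions:

- Its equation (15) treats the good clients' loss as $\mu$-strongly convex, although their weights sum to less than one.
- Its equation (17) assumes an ordering $\bar\rho_g\le\bar\rho_b$ of the two skewness constants.

**Our contribution.** We measure the mean squared distance of the local models from the optimum. Averaging cannot increase this quantity, so it suffices to study one step of one client. We need no estimate of the disagreement between clients, no separate treatment of gradient noise, and no bound on gradients in terms of function values.

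Theorem 1 below holds under the hypotheses stated in the FedSRC paper. Corollary 1 deduces the printed inequality, with all its constants, from the ordering condition and a weaker form of the curvature condition. Section 4 shows that neither condition can simply be deleted.

## 2 Preliminaries

### 2.1 Federated Learning

**Problem formulation.** Clients $1,\dots,K$ have losses $F_k:\mathbb R^d\to\mathbb R$ and positive weights $p_k$ that sum to one. The objective $F=\sum_kp_kF_k$ has minimizer $w^*$ and minimum $F^*$. We write $F_k^*=\min F_k$.

**Solution.** Federated averaging (McMahan et al., 2017) runs in rounds of at most $\tau$ iterations. A round starts from a global model $x$. A strategy $\pi$ draws $m$ participants $S(\pi,x)$, whose law given the past depends only on $x$. Repeated clients, if allowed, count as separate participants.

Let $S^{(t)}$ denote the participants at iteration $t$. Each starts the round at $x$ and takes steps

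$$w_k^{(t)}\longmapsto w_k^{(t)}-\eta_tg_k^{(t)},\tag{1}$$

where $g_k^{(t)}$ is a stochastic gradient of $F_k$ at $w_k^{(t)}$. The results of the last step are averaged to give the next global model. We put $\bar w^{(t)}=\frac1m\sum_{k\in S^{(t)}}w_k^{(t)}$. Iterations may be numbered from $0$ or from $1$.

### 2.2 Selection Among Good and Bad Clients

**Client classes.** The clients are divided into a good set $\mathcal G$ and a bad set $\mathcal B$. FedSRC calls a client bad when adding it to unbiased training raises the converged loss by more than a threshold $\epsilon$. Our proof works for any fixed division. From some time $T$ on, a round has $p\ge1$ good and $q$ bad participants, where $p+q=m$.

**Challenges.** The skewness constants defined below control expected losses at points fixed before the participants are drawn. After the first step of a round, the local models and their average all depend on that draw. Equation (14) of the FedSRC paper does not account for this dependence. We handle it with the single inequality (8).

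## 3 Our Solution

### 3.1 Following One Participant

**The potential.** Define

$$V_t=\mathbb E\Big[\frac1m\sum_{j\in S^{(t)}}\|w_j^{(t)}-w^*\|^2\Big].\tag{2}$$

In each round, tag a participant $k$ uniformly at random, independently of the mini-batches. Then $V_t=\mathbb E\|w_k^{(t)}-w^*\|^2$.

**The expected loss.** Let $\phi_j=F_j-F_j(w^*)$. For a round that starts at $x$, set

$$h(w)=\sum_{j=1}^K\Pr(k=j\mid x)\,\phi_j(w).\tag{3}$$

The tagged client makes progress according to $\phi_k$, while the skewness constants bound $h$ from below. These two functions have the same expectation at $x$, and the client stays close to $x$ during the round. This is what links them in the proof.

### 3.2 Theoretical Analysis

We use the assumptions and definitions of the FedSRC paper.

**Assumption 1.** *Each $F_k$ is $L$-smooth: $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.*

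**Assumption 2.** *Each $F_k$ is $\mu$-strongly convex: $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.*

**Assumption 3.** *Given the past and the current selection, $g_k^{(t)}$ has mean $\nabla F_k(w_k^{(t)})$ and variance at most $\sigma^2$.*

**Assumption 4.** *The participants' stochastic gradients have second moments at most $G^2$.*

We use Assumption 4 only along the run, in the form $\mathbb E\big[\frac1m\sum_{j\in S^{(t)}}\|g_j^{(t)}\|^2\big]\le G^2$. A bound valid on all of $\mathbb R^d$ would contradict Assumption 2 (Nguyen et al., 2018). We never use $\sigma$.

**Definition 1 (Objective gap).** *Let*

$$F_g=\sum_{k\in\mathcal G}p_kF_k,\qquad R(w)=F_g(w)-\sum_{k\in\mathcal G}p_kF_k^*,\qquad \Gamma_g=\min_wR(w)=R(w^*).$$

The last equality says that $w^*$ also minimizes $F_g$. It is part of equation (2) of the FedSRC paper, and we keep it as a standing hypothesis. Fix any $\mu_g>0$ such that

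$$R(w)\ge\Gamma_g+\frac{\mu_g}2\|w-w^*\|^2\quad\text{for all }w.\tag{4}$$

By Assumption 2, one can always take $\mu_g=P\mu$, where $P=\sum_{k\in\mathcal G}p_k$.

**Definition 2 (Selection skewness).** *With expectations over the selection alone, let*

$$\rho_g(x,w)=\frac{\mathbb E\sum_{k\in S(\pi,x)\cap\mathcal G}(F_k(w)-F_k^*)}{p\,R(w)},\qquad
\rho_b(x,w)=\frac{\mathbb E\sum_{k\in S(\pi,x)\cap\mathcal B}(F_k(w)-F_k^*)}{q\,R(w)}.\tag{5}$$

*For $i\in\{g,b\}$, put $\bar\rho_i=\inf_{x,w}\rho_i(x,w)$ and $\tilde\rho_i=\sup_x\rho_i(x,w^*)$. We abbreviate*

$$\bar\rho=\frac{p\bar\rho_g+q\bar\rho_b}m,\qquad\tilde\rho=\frac{p\tilde\rho_g+q\tilde\rho_b}m.$$

Quantities that occur as denominators are taken to be positive. When $q=0$, the strategy $\pi$ selects no bad client and the terms involving $\rho_b$ are omitted.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma=4L/\mu$. Suppose that $\pi$ is used in the round containing iteration $t_0$ and in all later rounds. Then, for every $t\ge t_0$,*

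$$\mathbb E F(\bar w^{(t)})-F^*\le
\underbrace{\frac{L}{2(t+\gamma)}\max\Big\{\frac{\tau^2G^2}{\mu\mu_g\bar\rho},\ (t_0+\gamma)V_{t_0}\Big\}}_{\text{vanishing term}}
+\underbrace{\frac{L\Gamma_g(\tilde\rho-\bar\rho)}{\mu+\mu_g\bar\rho}}_{\text{bias term}}.\tag{6}$$

**Corollary 1 (The FedSRC bound).** *Suppose also that $\pi$ is used throughout, that $\bar\rho_g\le\bar\rho_b$, and that $\mu_g\ge3\mu/8$. Then, for every $t\ge1$,*

$$\begin{aligned}\mathbb E F(\bar w^{(t)})-F^*\le{}&\frac1{t+\gamma}\left[\frac{4L(32\tau^2G^2+\sigma^2/m)}{3\mu^2\bar\rho_g}+\frac{8L^2\Gamma_g}{\mu^2}\frac{\bar\rho_b}{\bar\rho_g}+\frac{L(\gamma+1)}2\,\mathbb E\|\bar w^{(1)}-w^*\|^2\right]\\&+\frac{8L\Gamma_g}{3\mu}\left(\frac{p\tilde\rho_g+q\tilde\rho_b}{m\bar\rho_g}-1\right).\end{aligned}\tag{7}$$

The expectation on the right is redundant when $\bar w^{(1)}$ is deterministic. Both results are proved in Appendix A.

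**The two conditions.** The original proof takes $\mu_g=\mu$. Our condition $\mu_g\ge3\mu/8$ is weaker, and it is automatic when good clients hold at least $3/8$ of the data. If either condition fails, (6) still applies.

**The time $T$.** The numbers $p$ and $q$ cancel in $p\rho_g+q\rho_b$. The proof therefore never needs the composition of a round to have settled, and (7) holds before $T$ as well as after it. One could instead read the original statement as allowing arbitrary selections before $T$, not described by (5). Then (6) applies from the first round that uses $\pi$, while (7) can fail (Section 4).

**The case without bad clients.** Take $\mathcal B=\varnothing$, $\mu_g=\mu$ and $t_0=0$. Then (6) implies Theorem 3.1 of Cho et al. (2022, arXiv numbering), with $\tau^2G^2/2$ in place of their $4(32\tau^2G^2+\sigma^2/m)/3$.

## 4 Evaluation

We test the conditions of Corollary 1 on an example that can be solved exactly.

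### 4.1 Settings

**Losses.** Let $d=\tau=\mu=L=1$, so that $\gamma=4$. Two good clients have losses $\frac12(w\pm1)^2$ and weight $P/2$ each. Two bad clients have losses $\frac12(w\pm\beta)^2+c$ and weight $(1-P)/2$ each, where $\beta\in\{0,1\}$.

These labels agree with the FedSRC definition when $c$ is large. Indeed, the optimal weighted-average loss of any group of clients equals $c$ times its share of bad data, plus a number in $[0,\frac12]$. Adding a bad client to the other three raises that share, and adding a good client lowers it.

**Training.** All four clients participate, so $p=q=2$. We start at $\bar w^{(1)}=w^*=0$. Each stochastic gradient is the true gradient plus an independent uniform sign, as produced by the sample losses $F_k(w)\pm w$. Every step is a convex combination of the current model and a point of $[-2,2]$. Hence $G=4$ and $\sigma=1$ are valid, and

$$\Gamma_g=\frac P2,\qquad\mu_g=P,\qquad\rho_g(x,w)=\frac1P,\qquad\rho_b(x,w)=\frac{w^2+\beta^2}{P(w^2+1)}.$$

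### 4.2 Results

**Without the ordering condition.** Take $P=\frac12$ and $\beta=0$. Then $\bar\rho_b=\tilde\rho_b=0$, and the last term of (7) equals $-\frac13$. For large $t$ the right side is negative, so (7) is false.

**Without the curvature condition.** Take $\beta=1$, so that all four skewness constants equal $1/P$. The right side of (7) is $687P/(t+4)$. If $\zeta_t$ is the mean of the four signs at iteration $t$, then $(t+4)\bar w^{(t+1)}=(t+3)\bar w^{(t)}-\zeta_t$. Since $\mathbb E\zeta_t^2=\frac14$,

$$\mathbb EF(\bar w^{(t)})-F^*=\frac{t-1}{8(t+3)^2}\ge\frac1{40(t+4)}\qquad(t\ge2).$$

For $P=10^{-5}$, inequality (7) fails at every $t\ge2$.

**With arbitrary selections before $T$.** Take $P=\frac12$ and $\beta=1$. Before time $T$, fill all four places with copies of a client whose minimizer is $1$. Then $\mathbb E\bar w^{(T)}=(T-1)/(T+3)$, so the error at time $T$ is at least $\frac12\big(\frac{T-1}{T+3}\big)^2$. The right side of (7) at $t=T$ tends to zero as $T\to\infty$, so (7) fails for large $T$.

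## 5 Related Work

*Averaged iterates.* Stich (2019) and Li et al. (2020) analyze local SGD through the averaged model. *Biased selection.* Cho et al. (2022) introduced selection skew, and theirs is the closest earlier analysis. The split into good and bad clients comes from the FedSRC manuscript, whose equation numbers we use; see also Talukder et al. (2025) for the method. Ben Mansour et al. (2022) extend selection skew to aggregation weights. Morishita (2026) obtains a bias floor from a different hypothesis, a bound on errors in inclusion probabilities.

*Proof techniques.* Qin et al. (2024) pass from the progress of individual clients to global progress, under full participation and interpolation. Our use of $V_t$ follows the same idea. Measuring drift from the start of a round is standard (Karimireddy et al., 2020). So is comparing with an earlier iterate to remove a dependence on sampling (Duchi et al., 2012). The one-step inequality and the closing induction are classical (Nemirovski et al., 2009).

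What we add is the comparison (8), which lets these tools work with selection skew. The proofs below assume no result from these papers.

## 6 Concluding Remarks

Following one participant reduces the FedSRC theorem to the usual analysis of SGD and one comparison inequality. **Limitations.** The printed inequality is false without additional conditions, so in full generality we prove (6) in its place. We keep the original gradient bound and the hypothesis that $F$ and $F_g$ share a minimizer. We do not claim that the threshold $3/8$ is optimal.

## References

Anonymous. FedSRC: Federated learning with self-regulating clients. Manuscript under double-blind review, n.d.

A. Ben Mansour, G. Carenini, A. Duplessis, and D. Naccache. Federated learning aggregation: New robust algorithms with guarantees. arXiv:2205.10864, 2022.

Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022. Preprint version: arXiv:2010.01243.

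J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. *ICML*, 2018.

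T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. *TMLR*, 2024. arXiv:2201.12719.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

Z. Talukder, M. Rana, K. Hamm, and M. A. Islam. Empowering clients: Self-adaptive federated learning for data quality challenges. *IEEE EDGE*, 2025.

## A Theoretical Analysis

Translate coordinates so that $w^*=0$. Put $a=\mu_g\bar\rho$ and $D=(\tilde\rho-\bar\rho)\Gamma_g\ge0$. Since $\mu\le L$, we have $\gamma\ge4$. Also $L\eta_t\le\frac14$ for all $t\ge0$.

### A.1 Preliminary Lemmas

**Lemma 1.** *In each round that uses $\pi$, we have $h(w)\ge\frac a2\|w\|^2-D$ for all $w$. Moreover, $a\le L$.*

*Proof.* Let $\rho=(p\rho_g+q\rho_b)/m$. By (3), (5) and (4),

$$h(w)=\rho(x,w)R(w)-\rho(x,0)\Gamma_g\ge\bar\rho\Big(\Gamma_g+\frac{\mu_g}2\|w\|^2\Big)-\tilde\rho\,\Gamma_g=\frac a2\|w\|^2-D.$$

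The function $h$ is an average of $L$-smooth functions, so letting $\|w\|\to\infty$ gives $a\le L$. □

**Lemma 2.** *If $0\le s\le t<s+\tau$ and $\delta=\sum_{i=s}^{t-1}\eta_i$, then $\eta_t+2\delta+L\delta^2\le\tau^2\eta_t$.*

*Proof.* Let $n=t-s$. Since $\gamma\ge4$, we have $\delta\le n\eta_s\le n(1+n/4)\eta_t$. Next use Cauchy–Schwarz, the bound $\eta_i\le2\eta_{i+1}$, and the telescoping identity $\mu\eta_i\eta_{i+1}=\eta_i-\eta_{i+1}$:

$$L\delta^2\le2Ln\sum_{i=s}^{t-1}\eta_i\eta_{i+1}=2Ln^2\eta_s\eta_t\le\tfrac12n^2\eta_t.$$

The total is at most $(1+2n+n^2)\eta_t\le\tau^2\eta_t$. □

### A.2 Proof of Theorem 1

Fix $t\ge t_0$. Suppose its round began at iteration $s$ from the model $x$. Let $k$ be the tagged participant, let $y=w_k^{(t)}$, and let $\delta$ be as in Lemma 2. By (1), Assumption 4 and the triangle inequality in $L^2$,

$$\mathbb E\|y-x\|^2\le G^2\delta^2.$$

**The comparison.** Put $e=h-\phi_k$. By (3), $h(x)$ and $\nabla h(x)$ are the conditional means of $\phi_k(x)$ and $\nabla F_k(x)$ given $x$. Hence $\mathbb Ee(x)=0$, and

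$$\mathbb E\|\nabla e(x)\|^2\le\mathbb E\|\nabla F_k(x)\|^2\le\mathbb E\|g_k^{(s)}\|^2\le G^2.$$

The middle inequality follows from unbiasedness and Jensen's inequality. Because $h$ is $L$-smooth and $\phi_k$ is convex, every outcome satisfies

$$e(y)\le e(x)+\langle\nabla e(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

Taking expectations and applying Cauchy–Schwarz gives

$$\mathbb Eh(y)-\mathbb E\phi_k(y)\le G^2\big(\delta+\tfrac L2\delta^2\big).\tag{8}$$

**One step.** We have $V_{t+1}\le\mathbb E\|y-\eta_tg_k^{(t)}\|^2$. Inside a round this is an equality, and at the end of a round it is Jensen's inequality. Strong convexity gives $\langle\nabla F_k(y),y\rangle\ge\phi_k(y)+\frac\mu2\|y\|^2$. Expand the square using Assumptions 3 and 4, then apply (8), and finally the two lemmas:

$$\begin{aligned}V_{t+1}&\le(1-\mu\eta_t)V_t-2\eta_t\,\mathbb E\phi_k(y)+\eta_t^2G^2\\
&\le(1-\mu\eta_t)V_t-2\eta_t\,\mathbb Eh(y)+\eta_tG^2(\eta_t+2\delta+L\delta^2)\\
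&\le\big(1-(\mu+a)\eta_t\big)V_t+2D\eta_t+\tau^2G^2\eta_t^2.\end{aligned}\tag{9}$$

**Induction.** Let $B=2D/(\mu+a)$ and $M=\max\{\tau^2G^2/a,\ V_{t_0}/\eta_{t_0}\}$. We claim that $V_t\le B+M\eta_t$ for all $t\ge t_0$. This holds at $t_0$. The coefficient of $V_t$ in the last line of (9) is positive because $\mu+a\le2L$. So the claim at $t$ gives

$$V_{t+1}-B\le M\eta_t(1-\mu\eta_t)-(aM-\tau^2G^2)\eta_t^2\le\frac{M\eta_t}{1+\mu\eta_t}=M\eta_{t+1}.$$

Finally, $F$ is $L$-smooth and is minimized at $0$. By Jensen's inequality,

$$\mathbb EF(\bar w^{(t)})-F^*\le\tfrac L2\,\mathbb E\|\bar w^{(t)}\|^2\le\tfrac L2V_t\le\tfrac L2(M\eta_t+B).$$

This is (6). □

### A.3 Proof of Corollary 1

Apply (6) with $t_0=1$, and bound the maximum by a sum. The two conditions give $\bar\rho\ge\bar\rho_g$ and $a\ge3\mu\bar\rho_g/8$. Therefore

$$\frac{L\tau^2G^2}{2\mu a}\le\frac{4L\tau^2G^2}{3\mu^2\bar\rho_g},\qquad\frac{L\Gamma_g(\tilde\rho-\bar\rho)}{\mu+a}\le\frac{8L\Gamma_g}{3\mu}\Big(\frac{\tilde\rho}{\bar\rho_g}-1\Big).$$

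If the run starts at iteration $1$, then $V_1=\mathbb E\|\bar w^{(1)}\|^2$ and (7) follows.

If it starts at iteration $0$, the mean squared distance of the local models at iteration $1$ from their average is at most their mean squared distance from $\bar w^{(0)}$. Thus $V_1\le\mathbb E\|\bar w^{(1)}\|^2+\eta_0^2G^2$. Since $(\gamma+1)\eta_0^2\le\frac1{2\mu L}\le\frac1{\mu a}$, the extra term at most doubles the first quantity displayed above. The factor $32$ in (7) absorbs it. □
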